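# A Sharp Computability Threshold for Narrow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when one can find out whether a piecewise linear map of the $n$-dimensional cube is a uniform limit of ReLU networks of width $w$ and unrestricted depth. For all $w\ge n+3$, the answer changes exactly at $w=3(n+1)/2$. At or above this width, the approximable maps are characterized by a condition on pairs of inputs, which can be tested in polynomial time for fixed $n$ and $w$. Below it, the question is undecidable. Moreover, among the maps that can be approximated arbitrarily well, the depth needed for a constant error is then bounded by no computable function. Both halves use a construction that lets ReLU layers produce an embedding without an additional unit. The lower half also uses a target with three sheets, which can be pulled apart exactly when a given Diophantine system has a solution.

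## 1 Introduction

Most results on deep narrow networks concern the least width at which every continuous map can be approximated. The upper bounds come from max-min strings (Hanin and Sellke, 2017), from coding schemes (Park et al., 2021), and from diffeomorphisms (Hwang, 2023). The lower bounds come from level sets (Johnson, 2019), from linking (Ren and Lim, 2026), and from immersions of projective spaces (Chu and Weinkove, 2026).

Huang (2022) takes a different view, in which the architecture is given and a solution for a particular target is to be constructed. Theorem 8 of that paper classifies a convex polytope by adding layers but no units, at a depth that can be read from the number of facets. Its later sections extend the framework to multi-output networks and autoencoders. This suggests a general question. Given a width and a target, can one determine whether depth alone will produce the target, and how many layers it takes? A typical case is a decoder that maps $n$ code variables to $w$ outputs through layers no wider than its output.

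We show that for $w\ge n+3$ this is possible if and only if $2w\ge 3n+3$. With four inputs, for example, the question is decidable in polynomial time at width eight and undecidable at width seven.

The closest work on networks is Hwang (2023), who relates narrow networks to embeddings. That correspondence keeps the width for a leaky ReLU but spends one more unit for a ReLU, and our problem is sensitive to that unit. Lu et al. (2017) asked whether narrowing a network can cost exponential depth. Vardi et al. (2022) showed that for one output the cost is polynomial at width $\max\{n+2,10\}$, if a set of inputs of small probability may be ignored. Our result concerns uniform error and several outputs. Bournez et al. (2026) prove undecidability for a different task, the verification of the iterates of a given network.

In topology, $2w\ge3n+3$ is the classical metastable range. Our algorithm combines the new ReLU construction with theorems of Repovš and Skopenkov (1998) and Čadek et al. (2017). The idea of encoding Diophantine equations by Whitehead products is due to Čadek et al. (2014), and Franek and Krčál (2015) applied it to robust zeros of maps. Filakovský et al. (2020) proposed using it for the embeddability of complexes outside the metastable range. Skopenkov (2023) pointed out a gap in that argument, and we do not use it. Our reduction is proved directly.

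### 1.1 Arrangements and Contributions

Section 2 describes the model and a basic operation that rewrites one coordinate on a half-space (lemma 3). Section 3 uses it to realize a large class of embeddings by ReLU networks without increasing the width (theorem 1 and corollary 1).

Section 4 characterizes the approximable targets at or above the threshold and gives the algorithm (theorem 2). Section 5 constructs the targets below the threshold. Integer solutions yield networks (theorem 3), and networks yield integer solutions whose size is controlled by the depth (theorem 4).

Section 6 combines these into the main result (theorem 5), and section 7 discusses what remains open.

### 1.2 Notes and Notations

1. $Q=[0,1]^n$ and $\sigma(s)=\max(0,s)$. Throughout, $w\ge n+3$.
2. As in Huang (2022), $n^{(1)}w^{(d)}\mu^{(1)}$ denotes a network with $n$ inputs, $d$ hidden layers of $w$ ReLUs, and $\mu$ linear outputs. Weights and biases are arbitrary real numbers, and there are no skip connections.
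3. $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. The distance between two maps is the supremum of the maximum norm of their difference.
4. A $C^1$ embedding is an injective $C^1$ map whose differential is everywhere injective.
5. We use the standard properties of degrees, intersection numbers and regular neighbourhoods (Rourke and Sanderson, 1972), together with the theorems of Sard and Hurewicz.

## 2 Narrow ReLU Networks

### 2.1 Model Description

**Definition 1.** A *target* is a continuous map $f:Q\to\mathbb R^\mu$ that is affine on each simplex of a given triangulation, with rational vertices and rational values at the vertices. Its *size* is the bit length of this description. A map is *$w$-approximable* if it is a uniform limit on $Q$ of networks $n^{(1)}w^{(d)}\mu^{(1)}$, where $d$ may vary.

**Definition 2.** $\mathcal D_{n,w}(k)$ is the least $d$ such that every $w$-approximable target of size at most $k$ is at distance less than $1$ from a network of width $w$ with at most $d$ hidden layers.

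This number is finite, since there are finitely many such targets. Other accuracies are covered by rescaling the target. We write $\mathcal A$ for the set of $w$-approximable maps $Q\to\mathbb R^w$. It is closed under uniform limits.

### 2.2 Basic Principles

**Lemma 1.** *The set $\mathcal A$ contains the affine maps. It is preserved by composition with any affine map of $\mathbb R^w$, and with the maps*

$$(p,y)\mapsto(p,\max\{y,\ell(p)\}),\qquad (p,y)\mapsto(p,\min\{y,\ell(p)\}), \tag{2.1}$$

*where $(p,y)\in\mathbb R^{w-1}\times\mathbb R$ are any affine coordinates and $\ell$ is affine.*

*Proof.* On a bounded set, a unit with a large bias transmits a coordinate. One more unit computes $\sigma(y-\ell(p))$ or $\sigma(\ell(p)-y)$, so each map of equation 2.1 takes one layer. All the maps concerned are Lipschitz, and hence the conclusion passes to uniform limits. ∎

The next observation is standard (Johnson, 2019).

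**Lemma 2.** *A network $n^{(1)}w^{(d)}w^{(1)}$ is a uniform limit on $Q$ of injective piecewise linear maps with at most $2^{wd}$ affine pieces.*

*Proof.* Perturb every weight matrix to have full rank, and replace $\sigma(s)$ by $\max(\delta s,s)$ for a small $\delta>0$. Each layer becomes injective, and there are at most $2^{wd}$ activation patterns. ∎

The following lemma is a relative version of the clamping construction of Hanin and Sellke (2017).

**Lemma 3.** *Let $E\in\mathcal A$ and $v\ne0$. Let $\lambda$ be a nonconstant affine function on $\mathbb R^w$ that is constant along $v$, and put $S=\{x\in Q:\lambda(E(x))\ge0\}$. Suppose that $E(x)-E(x')\notin\mathbb Rv$ for all distinct $x,x'\in S$. If $\varphi:Q\to\mathbb R$ is continuous and vanishes wherever $\lambda\circ E\le0$, then $E+\varphi v\in\mathcal A$.*

*Proof.* Write $E=(p,y)$ in coordinates with $v=(0,1)$, so that $\lambda$ depends only on $p$. Fix $\varepsilon>0$. As $p$ is injective on the compact set $S$, there is a Lipschitz function $\gamma$ on $\mathbb R^{w-1}$, with constant $\Lambda$ say, such that $|\gamma(p)-y-\varphi|\le\varepsilon$ on $S$. Choose $\eta>0$ such that $|\varphi|\le\varepsilon$ wherever $\lambda\circ E\le\eta$.

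Approximate the half-space $\lambda<\eta/2$ by a large ball of radius $r$, and move the origin of the $p$-space to its centre. We may arrange that, on $p(Q)$,

$$\lambda\le0\ \Rightarrow\ |p|<r,\qquad |p|<r\ \Rightarrow\ \lambda<\eta .$$

Let $R\ge r$ bound $|p|$ on $Q$. For $r\le|a|\le R$ put

$$\ell_a(p)=\varepsilon+M\langle a-p,a\rangle/|a|,$$

and let $C_a$ replace $y$ by $\min\{\max\{y,\gamma(a)-\ell_a(p)\},\gamma(a)+\ell_a(p)\}$. By lemma 1, $C_a$ preserves $\mathcal A$. For large $M$, every $C_a$ fixes all points of $E(Q)$ with $\lambda\le0$.

If $|p|\le|a|$, then $|p-a|^2\le2\langle a-p,a\rangle$. Hence, for $M\ge R\Lambda^2/(2\varepsilon)$,

$$\ell_a(p)\ge\varepsilon+M|p-a|^2/(2R)\ge\Lambda|p-a|. \tag{2.2}$$

At such a point, $C_a$ projects $y$ onto an interval containing $\gamma(p)$, so it does not increase $|y-\gamma(p)|$. If also $|p-a|\le\varepsilon/M$, this interval has length at most $4\varepsilon$.

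Choose finitely many points $a$ such that every $p$ with $r\le|p|\le R$ has one with $|a|\ge|p|$ and $|p-a|\le\varepsilon/M$. Apply the maps $C_a$ in order of increasing $|a|$. A point of $S$ with $|p|<r$ starts with $|y-\gamma(p)|\le2\varepsilon$ and keeps this bound. A point with $|p|\ge r$ acquires the bound $4\varepsilon$ at its chosen $a$ and keeps it afterwards. The final value of $y$ is thus everywhere within $5\varepsilon$ of the required one. ∎

## 3 Embeddings via Deep Layers

A ReLU flattens a whole half-space, so it cannot act directly on data surrounded by other data. We deal with this interference by compressing the data into a thin layer on a convex surface, where every point can be reached. The deformation is made there, and the compression is then undone.

### 3.1 Preliminaries

**Definition 3.** Let $E:Q\to\mathbb R^w$ be $C^1$. A vector $v\neq0$ is *clear* for $E$ on $S\subset Q$ if, for some $c>0$,

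$$\operatorname{dist}\big(E(x)-E(x'),\mathbb Rv\big)\ge c|x-x'|\qquad(x,x'\in S).$$

A point $x$ is *exposed* for $E$ if there are a nonconstant affine function $\lambda$ with $\lambda(E(x))>0$, and a vector $v$ along which $\lambda$ is constant, such that $v$ is clear for $E$ on $\{\lambda\circ E\ge0\}$.

Since $Q$ is convex, clearness on a fixed set survives small changes of $v$ together with $C^1$-small changes of $E$.

**Lemma 4.** *Let $K$ be a compact set of points exposed for $E$. If $E'$ and $E''$ are sufficiently $C^1$-close to $E$ and agree outside $K$, then $E'\in\mathcal A$ if and only if $E''\in\mathcal A$.*

*Proof.* Choose finitely many pairs $(\lambda_i,v_i)$ as in definition 3, and $\eta>0$, such that the sets $\{\lambda_i\circ E>3\eta\}$ cover $K$. Take smooth functions $\chi_i$ supported in these sets with sum $1$ on $K$. For each $i$, fix a basis $v_{i1},\dots,v_{iw}$ of vectors close to $v_i$. Fix also affine functions $\lambda_{ij}$ that are close to $\lambda_i-2\eta$ and constant along $v_{ij}$.

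Expanding $\chi_i(E''-E')$ in the $i$th basis gives

$$E''=E'+\sum_{i,j}\varphi_{ij}v_{ij},$$

where $\varphi_{ij}$ is $C^1$-small and supported in $\{\lambda_i\circ E>3\eta\}$. Add the terms one at a time. Each partial sum $G$ is $C^1$-close to $E$, so we may assume that $|\lambda_{ij}\circ G-\lambda_i\circ E+2\eta|<\eta$.

Then $\varphi_{ij}$ vanishes where $\lambda_{ij}\circ G\le0$. Also $\{\lambda_{ij}\circ G\ge0\}$ is contained in $\{\lambda_i\circ E\ge0\}$, on which $v_{ij}$ is clear for $G$. Lemma 3 therefore applies at every step. The roles of $E'$ and $E''$ can be exchanged. ∎

**Definition 4.** A $C^1$ embedding $g:Q\to\mathbb R^w$ is *sliceable* if there are linear coordinates $(u,z,t)\in\mathbb R^{w-3}\times\mathbb R^2\times\mathbb R$ such that $u\circ g$ has finite fibres and no tangent space of $g$ contains the plane $P=\{u=0,\ t=0\}$.

**Lemma 5.** *A sliceable embedding $g$ has a $C^1$-neighbourhood that is either contained in $\mathcal A$ or disjoint from it.*

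*Proof.* The first part finds clear directions, and the second performs the compression.

**Part 1.** Fix $a\in\mathbb R^{w-3}$. The fibre of $u\circ g$ over $a$ is finite, and each tangent space meets $P$ in at most a line. So some $v\in P$ is neither tangent to $g$ at a point of this fibre nor parallel to a chord between two of its image points.

This $v$ is clear for $g$ on $\{|u\circ g-a|\le\rho_a\}$ for some $\rho_a>0$. Otherwise there are pairs $x_k\ne x_k'$ converging to points of the fibre with

$$\operatorname{dist}\big(g(x_k)-g(x'_k),\mathbb Rv\big)=o(|x_k-x_k'|).$$

Distinct limits would give a chord parallel to $v$, and equal limits would make $v$ tangent.

By compactness of $u(g(Q))$ and stability of clearness, we obtain $\rho>0$ and a $C^1$-ball $\mathcal U$ about $g$ with the following property. For every $g'\in\mathcal U$ and $x_0\in Q$, some $v\in P$ is clear for $g'$ on

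$$\{x:|u(g'(x))-u(g'(x_0))|\le\rho\}. \tag{3.1}$$

**Part 2.** Let $\theta=\rho^2/3$. Choose a smooth $\psi:\mathbb R\to(-\infty,\theta)$ with $\psi'>0$ and $\psi(s)=s$ for $s\le0$. Put $J=t+|u|^2$ and

$$\Phi_r(u,z,t)=\big(u,\ z,\ r+\psi(J-r)-|u|^2\big). \tag{3.2}$$

This map is the identity where $J\le r$. For $v\in P$ it induces an injective local diffeomorphism of $\mathbb R^w/\mathbb Rv$, so it preserves the clearness of $v$.

Let $g'\in\mathcal U$. We claim that every $x_0$ with $J(g'(x_0))\ge r-\theta$ is exposed for $\Phi_r\circ g'$. Put $a=u(g'(x_0))$ and

$$\lambda(u,z,t)=t+2\langle a,u\rangle-|a|^2-r+2\theta .$$

This function is constant along $P$, and

$$\lambda\circ\Phi_r=\psi(J-r)+2\theta-|u-a|^2 .$$

The right side is positive at $g'(x_0)$, and it is nonnegative only where $|u-a|\le\rho$. The claim follows from equation 3.1.

When $r$ changes by less than $\theta$, the map $\Phi_r\circ g'$ changes only on the compact set $\{J\circ g'\ge r-\theta\}$. By lemma 4, its membership in $\mathcal A$ is locally constant in $r$, and hence independent of $r$. For large $r$ the map equals $g'$.

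Now take $g',g''\in\mathcal U$, and choose $r$ below all values of $J$ along the segment $g_s=(1-s)g'+sg''$. Every point of $Q$ is then exposed for $\Phi_r\circ g_s$. By lemma 4 again, membership of $\Phi_r\circ g_s$ is independent of $s$. Hence $g'\in\mathcal A$ if and only if $g''\in\mathcal A$. ∎

### 3.2 Main Results

**Theorem 1.** *Every sliceable embedding is $w$-approximable.*

*Proof.* For $0<\tau\le1$ put $g_\tau(x)=g(0)+(g(\tau x)-g(0))/\tau$, and let $g_0(x)=g(0)+Dg(0)x$. This path is continuous in $C^1$. For $\tau>0$, the map $g_\tau$ is sliceable in the same coordinates as $g$. The affine embedding $g_0$ is also sliceable, since $w-3\ge n$ lets us take $u$ injective on its image. By lemma 5, membership in $\mathcal A$ is constant along the path, and $g_0\in\mathcal A$. ∎

**Corollary 1.** *If $2w>3n$, every $C^1$ embedding $Q\to\mathbb R^w$ is $w$-approximable.*

*Proof.* Embeddings are open and polynomials are dense in $C^1$, so we may assume that the embedding $g$ is polynomial. Its image lies in a complex algebraic variety of dimension at most $n\le w-3$. By Noether normalization, almost every real linear map to $\mathbb R^{w-3}$ has finite fibres on it.

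The pairs $(Dg(x)\xi,Dg(x)\xi')$ form a smooth image of a $3n$-dimensional set, so they have measure zero in $\mathbb R^{2w}$. Thus almost every plane lies in no tangent space. Almost every linear coordinate system therefore satisfies definition 4. ∎

## 4 Solutions at or above the Threshold

In this section $2w\ge3n+3$.

### 4.1 Preliminaries

For $f:Q\to\mathbb R^w$ put $F(x,x')=f(x)-f(x')$ and

$$\widetilde Q=\{(x,x'):x\ne x'\},\qquad \widetilde Q_f=\{(x,x'):F(x,x')\ne0\}.$$

A map from either set to $S^{w-1}$ is *odd* if exchanging $x$ and $x'$ changes its sign. We cite four results.

**(R1)** (Repovš and Skopenkov, 1998.) For $2w\ge3n+3$, a piecewise linear $f:Q\to\mathbb R^w$ is a uniform limit of embeddings if and only if some odd map $\widetilde Q\to S^{w-1}$ has a restriction to $\widetilde Q_f$ that is homotopic to $F/|F|$ through odd maps. For $w\ge n+3$, the embeddings may be taken piecewise linear (Bryant, 1972).

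**(R2)** (Zeeman, 1963.) For $w\ge n+3$, every piecewise linear $n$-ball in $\mathbb R^w$ is carried onto a simplex by a homeomorphism of $\mathbb R^w$.

**(R3)** (Haefliger, 1961.) For $2w\ge3n+3$, every topological embedding of a closed smooth $n$-manifold in $\mathbb R^w$ is a uniform limit of smooth embeddings.

**(R4)** (Čadek et al., 2017.) Let $X_0\subset X$ and $Y$ be finite simplicial complexes with free simplicial involutions. Suppose that $Y$ is $k$-connected and $\dim X\le2k+1$, where $k\ge1$. Then one can decide whether an equivariant simplicial map $X_0\to Y$ extends to an equivariant continuous map $X\to Y$. For fixed $k$, the running time is polynomial.

### 4.2 Main Result

**Theorem 2.** *Let $2w\ge3n+3$. A target $f:Q\to\mathbb R^w$ is $w$-approximable if and only if it satisfies the homotopy condition of (R1). For fixed $n$ and $w$, the $w$-approximability of a target with any number of outputs is decidable in polynomial time.*

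*Proof.* **Part 1.** Necessity follows from lemma 2 and (R1). For sufficiency, it is enough to show that each piecewise linear embedding $g$ of $Q$ belongs to $\mathcal A$.

By (R2), $g(Q)$ corresponds under an ambient homeomorphism to a facet of an $(n+1)$-simplex. Regard $Q$ as a subset of $S^n=\mathbb R^n\cup\{\infty\}$. Coning over the complementary ball extends $g$ to a topological embedding of $S^n$. Now apply (R3), restrict to $Q$, and use corollary 1.

**Part 2.** The values of a network of width $w$ lie in an affine subspace of dimension at most $w$, and the same holds for a limit of such networks. If the affine hull of $f(Q)$ has larger dimension, we reject $f$. Otherwise an affine change of the outputs reduces the problem to $f:Q\to\mathbb R^w$.

Cut $Q\times Q$ by a family of rational hyperplanes that is invariant under the exchange of factors. Choose the family so that the diagonal is a subcomplex, and so that each coordinate of $F$ is affine and of constant sign on each open cell. Polynomially many hyperplanes suffice, and they give polynomially many cells because the dimension is fixed. Take the barycentric subdivision.

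Let $X$ be the subcomplex spanned by the vertices off the diagonal, and $X_0$ the one spanned by the vertices with $F\ne0$. The diagonal and $F^{-1}(0)$ are full subcomplexes. Hence $\widetilde Q$ and $\widetilde Q_f$ deformation retract equivariantly onto $X$ and $X_0$, respectively.

Let $Y$ be the boundary of the cross-polytope in $\mathbb R^w$. Send each vertex of $X_0$ to the signed basis vector of the first nonzero coordinate of $F$ at that vertex. On each simplex $F$ stays in one closed orthant. So this defines an odd simplicial map, which is linearly homotopic to $F$ in $\mathbb R^w\setminus\{0\}$.

By homotopy extension, the condition of (R1) holds exactly when this map extends equivariantly to $X$. Finally, $Y$ is $(w-2)$-connected and $\dim X\le2n\le2(w-2)+1$, so (R4) applies. ∎

## 5 Solutions below the Threshold

In this section $2w\le3n+2$. Put $q=w-n-1$. Our assumptions then read $q\ge2$ and $n\ge2q$.

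### 5.1 Preliminaries

**Definition 5.** A *grid system* has unknown vectors $a,b\in\mathbb Z^N$. Some entries are prescribed to be $1$ or $-1$, and the others are free. The set $\{1,\dots,N\}^2$ is partitioned into classes, and each class $\Gamma$ gives the equation

$$\sum_{(i,j)\in\Gamma}a_ib_j=0. \tag{5.1}$$

**Lemma 6.** *The solvability of grid systems is undecidable.*

*Proof.* By Matiyasevich (1970), integer solvability is undecidable for systems of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$. We may assume that no product occurs twice. Introduce free entries $a_i,b_i$ with $a_i-b_i=0$, and write the equations as

$$a_i-1=0,\qquad a_i+a_j-a_k=0,\qquad a_ib_j-a_k=0 .$$

Turn every linear term into a product by using a new prescribed entry of the other vector, which also carries the sign. Use two new prescribed entries for each constant term. The equations now have the form of equation 5.1, and no pair of indices occurs twice.

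Pad both vectors to the same length with unused free entries, including at least one in $a$. Put all the remaining pairs in a final class. Given the other equations, the equation of this class says $(\sum a_i)(\sum b_j)=0$. The unused entry of $a$ can always be chosen to satisfy it. ∎

### 5.2 Model Description

We assign a target to a grid system. Each unknown will be a winding number across a tube, and each equation will be imposed at a place where three sheets of the target touch.

**Tubes.** Write $y=(\zeta,\eta,\eta')\in\mathbb R^2\times\mathbb R^{q-1}\times\mathbb R^{q-1}=\mathbb R^{2q}$. Let $L=4N+4$ and $c=(L,L)$. Define $U,V:\mathbb R^{2q}\to\mathbb R^q$ by

$$U(y)=\big(\|(\zeta-c,\eta')\|,\ \eta\big),\qquad V(y)=\big(\|(\zeta+c,\eta)\|,\ \eta'\big). \tag{5.2}$$

Put $p_i=(L+4i,0,\dots,0)$ and $C_i=p_i+[-1,1]^q$. The tube of $a_i$ is $U^{-1}(C_i)$, and the tube of $b_j$ is $V^{-1}(C_j)$. Each is a product of a $q$-cube with a $q$-sphere. Their core spheres $S_i=U^{-1}(p_i)$ and $S'_j=V^{-1}(p_j)$ are co-oriented by $U$ and $V$. Tubes of the same family are disjoint. Let $W_1$ and $W_2$ be the unions of the two families.

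Let $\Pi=[L+2,2L-2]\times[-2,2]^{q-1}$. Suppose that $U(y),V(y)\in\Pi$ have first coordinates $r,r'$. Then $\zeta$ equals $(L-r,r'-L)$ or $(r'-L,L-r)$. So $(U,V)^{-1}(\Pi\times\Pi)$ consists of two boxes, which we call *charts*, and $(U,V)$ are affine coordinates on each. The set $W_1\cap W_2$ consists of the cubes $C_i\times C_j$ in the two charts.

**Zones.** For each chart and class $\Gamma$, join the cubes $C_i\times C_j$ with $(i,j)\in\Gamma$ into a chain by rational polygonal arcs. The arcs are to be pairwise disjoint and to meet the tubes only at their endpoints, which are corners of the cubes. This is possible because the complement of the tubes in a chart is $(\Pi\setminus\bigcup C_i)^2$, which is connected and of dimension at least four.

We call such a chain a *zone*. Zones are disjoint and collapsible. Let $T$ be their union, and put $K_\nu=W_\nu\cup T$ for $\nu=1,2$. Then $K_1\cap K_2=T$. Since $K_\nu$ is obtained from $W_\nu$ by attaching arcs and $q\ge2$, the group $H_q(K_\nu;\mathbb Z)$ is freely generated by the core spheres.

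In the first chart, let $D_i=(p_i+[-2,2]^q)\times\{v^*\}$. Here $v^*$ is a rational interior point of $\Pi$ that avoids all $C_j$ and the $V$-images of the arcs. The disc $D_i$ misses $T$, crosses $S_i$ once, and meets no other tube of the first family. Its boundary misses $K_1$. Define $D_j'$ symmetrically.

Triangulate $[-3L,3L]^{2q}$ rationally, with the tubes, zones and disc boundaries as subcomplexes, and subdivide barycentrically. For a subcomplex $K$ of the original triangulation, its open star $O(K)$ in the subdivision deformation retracts onto $K$. For two such subcomplexes, $O(K)\cap O(K')=O(K\cap K')$.

**Amplitudes.** For $\nu=1,2$, define $\rho_\nu$ at the vertices as follows. It is $0$ on $T$ and on the tubes of the free entries of family $\nu$. It is $1/2$ at the other vertices of $W_\nu$, and $1$ elsewhere. Extend it linearly over the simplices, and by $1$ outside the cube. Then $\rho_\nu$ vanishes exactly on $T$ and those free tubes, and

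$$\rho_1<\rho_2\ \text{ on }W_1\setminus T,\qquad \rho_2<\rho_1\ \text{ on }W_2\setminus T. \tag{5.3}$$

**Windings.** Let $\mathbb S=\partial[-1,1]^{q+1}$, and let $\mathbf e$ be the last basis vector. For each integer $k$, fix a rational piecewise linear map $\kappa_k:[-1,1]^q\to\mathbb S$ of degree $k$ that sends the boundary to $\mathbf e$.

For integer vectors $a,b$, define $\phi_1^a=\kappa_{a_i}(U-p_i)$ on the tube of $a_i$, and $\phi_2^b=\kappa_{b_j}(V-p_j)$ on the tube of $b_j$. Extend each map by $\mathbf e$ outside its family of tubes. Let $a^0,b^0$ have the prescribed entries, with zeros in the free places. Write $[\phi]_\rho$ for the result of clipping each coordinate of $\phi$ to $[-\rho,\rho]$, and set

$$G_1=[\phi_1^{a^0}]_{\rho_1},\qquad G_2=[\phi_2^{b^0}]_{\rho_2}. \tag{5.4}$$

Note that $\|G_\nu\|=\rho_\nu$. Let $h$ denote the last coordinate of a vector, called its *height*. Equations 5.3 and 5.4 give

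$$hG_\nu>0\ \text{ outside }K_\nu,\qquad hG_1+hG_2>0\ \text{ outside }T. \tag{5.5}$$

**The target.** Let $R=3L+1$ and $B=[-R,R]^n$. Write $x=(y,y')\in\mathbb R^{2q}\times\mathbb R^{n-2q}$. The three sheets are the maps $B\to\mathbb R^w$ given by

$$f_1(x)=(x,G_1(y)),\qquad f_0(x)=(x,0),\qquad f_2(x)=(x,-G_2(y)). \tag{5.6}$$

To join them, let $(\gamma_1,\gamma_2):[0,7]\to\mathbb R^2$ be the polygonal arc whose values at the integers are

$$(-R,-1),\ (R,-1),\ (R+1,-\tfrac12),\ (R,0),\ (-R,0),\ (-R-1,\tfrac12),\ (-R,1),\ (R,1).$$

Identify $Q$ affinely with $[0,7]\times[-R,R]^{n-1}$. For a point $(s,\xi)$ of this box, put $x=(\gamma_1(s),\xi)$ and

$$f(s,\xi)=\begin{cases}f_2(x),&0\le s\le1,\\ (x,\gamma_2(s)\mathbf e),&1\le s\le6,\\ f_1(x),&6\le s\le7.\end{cases} \tag{5.7}$$

The sheet $f_0$ occurs for $3\le s\le4$. The map $f$ is continuous, because $G_\nu=\mathbf e$ when $\|y\|\ge3L$. It is a target, and it can be computed from the grid system.

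### 5.3 From Integer Solutions to Networks

**Theorem 3.** *If the grid system has a solution, then $f$ of equation 5.7 is $w$-approximable.*

*Proof.* The first part removes the overlap of the windings, and the second separates the sheets.

**Part 1.** Let $(a,b)$ be a solution and let $0<\delta<1/3$. Choose disjoint regular neighbourhoods $Z'$ of the zones $Z$, so small that $\rho_1,\rho_2\le\delta$ on them. Each $Z'$ is a ball, since $Z$ is collapsible.

Outside $T$, the map $(\phi_1^a,\phi_2^b)$ takes values in

$$\mathbb S\vee\mathbb S=(\mathbb S\times\{\mathbf e\})\cup(\{\mathbf e\}\times\mathbb S).$$

Its restriction to $Z'$ therefore represents an element of $\pi_{2q}(\mathbb S\times\mathbb S,\mathbb S\vee\mathbb S)$. As $q\ge2$, the relative Hurewicz theorem identifies this group with $\mathbb Z$ by the degree. The cube $C_i\times C_j$ contributes $a_ib_j$, up to a sign that depends only on the chart. By equation 5.1 the degree is zero.

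We can thus change the map inside the balls $Z'$, keeping its boundary values, to obtain a continuous map

$$(\phi_1,\phi_2):\mathbb R^{2q}\to\mathbb S\vee\mathbb S .$$

**Part 2.** Define

$$\rho_1'=\max\{\rho_1,\ \delta(1+\|\phi_2-\mathbf e\|)\},\qquad \rho_2'=\max\{\rho_2,\ \delta(1+\|\phi_1-\mathbf e\|)\},$$

and put $G'_\nu=[\phi_\nu]_{\rho'_\nu}$. The map $\phi_\nu$ differs from the one in equation 5.4 only where $\rho_\nu\le\delta$. It follows that $\|G_\nu'-G_\nu\|\le4\delta$. Neither $G_1'$ nor $G_2'$ vanishes anywhere.

Suppose that $G_1'+G_2'=0$ at some point. Then $\rho_1'=\rho_2'$ there, and by symmetry we may assume that $\phi_2=\mathbf e$ and $\phi_1=-\mathbf e$. The point lies in a ball $Z'$ or in $W_1\setminus T$. In both cases $\max\{\rho_1,\delta\}<\max\{\rho_2,3\delta\}$, the second by equation 5.3. This contradicts $\rho_1'=\rho_2'$.

So replacing $G_\nu$ by $G_\nu'$ makes the three sheets disjoint. Smooth the maps $G'_\nu$ slightly, keeping the value $\mathbf e$ near $\|y\|=R$. Round the corners of $\gamma$ so that it becomes a $C^1$ embedding with $\gamma_1$ finite-to-one. Equation 5.7 then gives a $C^1$ embedding within $5\delta$ of $f$.

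The first $n$ coordinates of this embedding form a finite-to-one map of rank at least $n-1$. Hence each tangent space meets the span of the last $q+1$ basis vectors in at most a line, and the embedding is sliceable in the standard coordinates. Apply theorem 1 and let $\delta\to0$. ∎

### 5.4 From Networks to Integer Solutions

**Theorem 4.** *From the grid system one can compute a rational $\varepsilon>0$ with the following property. If a network $n^{(1)}w^{(d)}w^{(1)}$ is at distance less than $\varepsilon$ from $f$, then the system has a solution whose entries have absolute value at most $4^{wd}$.*

*Proof.* We fix $\varepsilon$, extract integers from the network, and verify the equations by counting triple points in two ways. The count is a local form of the classical triple linking argument for the Borromean rings.

**Part 1.** Regard $[-R,R]^{2q}$ as the slice $B_0=\{y'=0\}$ of $B$. Choose $\varepsilon<1/4$ such that:

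- **(E1)** If $\|y-\tilde y\|\le2\varepsilon$ and $hG_\nu(\tilde y)\le2\varepsilon$, then $y\in O(K_\nu)$.
- **(E2)** If $\|y_1-y_2\|\le2\varepsilon$ and $hG_1(y_1)+hG_2(y_2)\le2\varepsilon$, then the closed $2\varepsilon$-ball about $y_1$ lies in $O(Z)$ for one zone $Z$.
- **(E3)** For each prescribed entry $a_i$, the sets $f_0(D_i)$ and $f_1(B)$ are more than $2\varepsilon$ apart. The same holds for $f_0(D'_j)$ and $f_2(B)$ when $b_j$ is prescribed.

The first two conditions hold for small $\varepsilon$ by equation 5.5 and compactness. The third holds because the relevant amplitude is positive on the disc. All three are decidable statements about rational polyhedra, so $\varepsilon$ can be found by search.

**Part 2.** By lemma 2, an injective map with at most $2^{wd}$ affine pieces is at distance less than $\varepsilon$ from $f$. Its three sheets $g_0,g_1,g_2$ have disjoint images. We restrict $g_0$ to $B_0$, and keep $g_1,g_2$ on $B$.

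Let $\pi$ delete the last coordinate, and write $h_\nu=hg_\nu(x_\nu)$. A *crossing* is a pair of points of two different sheets whose images have the same projection under $\pi$. The two points are within $2\varepsilon$ of each other in $B$, and their heights differ. A crossing is *normal* if the heights agree with the order $h_2<h_0<h_1$, and *reversed* otherwise. Both kinds form compact sets.

Consider the map

$$D_i\times B\to\mathbb R^{n+q},\qquad (x_0,x_1)\mapsto\pi g_1(x_1)-\pi g_0(x_0). \tag{5.8}$$

By (E1), its reversed crossings lie in the interior of the domain. They form an isolated compact set of zeros, and we let $a_i$ be the local degree at this set. Define $b_j$ in the same way from $D'_j$ and $g_2$. The map of equation 5.8 has at most $4^{wd}$ affine pieces, and each contains at most one preimage of a generic value. Thus $|a_i|,|b_j|\le4^{wd}$.

Suppose that the $i$th entry is prescribed. By (E1) and (E3), the degree is constant along the linear homotopy from $(g_0,g_1)$ to $(f_0,f_1)$. For the latter pair it counts the preimages of the ray through $-\mathbf e$ under $G_1$ on $D_i$. Clipping preserves the sign of every coordinate, so this count is the degree of $\kappa_{a_i^0}$, up to a sign independent of $i$. We fix the orientations so that this sign is positive. Then $a$ has the prescribed entries, and likewise $b$.

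**Part 3.** Replace the sheets by nearby smooth maps, which changes none of these degrees. By Sard's theorem, small translations of $g_1$ and $g_2$ make $0$ a regular value of the three pairwise differences of the maps $\pi g_\nu$. They also make $0$ a regular value of

$$\Theta(x_0,x_1,x_2)=\big(\pi g_1(x_1)-\pi g_0(x_0),\ \pi g_0(x_0)-\pi g_2(x_2)\big).$$

We work in the interiors of the domains. For $\nu=1,2$, the crossings of sheets $0$ and $\nu$ form an oriented $q$-manifold $M_\nu$. Those of sheets $1$ and $2$ form an oriented $(n-q)$-manifold $M_3$. Superscripts $+$ and $-$ denote the normal and reversed parts.

The domain and range of $\Theta$ both have dimension $2n+2q$. Its zeros are isolated *triple points*, each signed by the Jacobian. A triple point can also be seen on any one of the three sheets, as an intersection of the two crossing manifolds involving that sheet. Row and column operations on the Jacobian show that the two signs agree, up to a factor depending only on the chosen sheet.

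By (E1), $M_\nu^-$ is a closed manifold, and its coordinate $x_0$ defines a $q$-cycle $\alpha_\nu$ in $O(K_\nu)$. Up to a common sign, $a_i$ is the intersection number of $\alpha_1$ with $D_i$. The description of $H_q(K_\nu)$ therefore gives

$$[\alpha_1]=\pm\sum_ia_i[S_i],\qquad[\alpha_2]=\pm\sum_jb_j[S'_j].$$

Fix a zone $Z$ of class $\Gamma$. Let $\#(\cdot)$ be the signed number of triple points with $x_0\in O(Z)$ that satisfy the stated inequalities. The set $O(Z)$ is a component of $O(K_1)\cap O(K_2)$, so the intersection number of $\alpha_1$ and $\alpha_2$ in it depends only on their homology classes. Hence

$$\#(h_1<h_0<h_2)=\pm\sum_{(i,j)\in\Gamma}a_ib_j. \tag{5.9}$$

**Part 4.** The three heights at a triple point are distinct, so

$$\#(h_1<h_0<h_2)=\#(h_1<h_2,\ h_1<h_0)-\#(h_1<h_2,\ h_2<h_0). \tag{5.10}$$

We show that both terms on the right vanish. By (E2), $M_3^-$ splits into open and closed parts indexed by the zones. Let $M_Z$ be the part for $Z$. The first term counts the intersections of $M_1^-$ with $M_Z$ on sheet $1$. The second counts those of $M_2^+$ with $M_Z$ on sheet $2$.

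Let $(M,\nu)$ be $(M_1^-,1)$ or $(M_2^+,2)$. Up to sign, the corresponding term is the degree at $0$ of

$$M\times M_Z\to\mathbb R^n,\qquad\big((x_0,x_\nu),(\tilde x_1,\tilde x_2)\big)\mapsto(y_\nu-\tilde y_\nu,\ y_\nu'-\tilde y_\nu'). \tag{5.11}$$

Since $\dim M=q<2q$, some point $y^*\in O(Z)$ is not a value of $y_\nu$ on $M$. The set $O(Z)$ is contractible. Let $H_\tau$ contract it to $y^*$, and replace $\tilde y_\nu$ by $H_\tau(\tilde y_\nu)$ in equation 5.11.

At a zero of this homotopy, the $y$-coordinates of all four points are within $2\varepsilon$ of $[-3L,3L]^{2q}$. Their $y'$-coordinates have norm at most $4\varepsilon$, because $y_0'=0$. The zeros therefore stay away from the boundaries of the domains and form a compact set, so the degree does not change. At the end there are no zeros, and the degree is $0$.

Equations 5.9 and 5.10 now give equation 5.1 for every class. ∎

## 6 Computability of Deep-Layer Solutions

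**Theorem 5.** *Fix $n\ge1$ and $w\ge n+3$.*

1. *If $2w\ge3n+3$, then $w$-approximability of targets is decidable in polynomial time, and $\mathcal D_{n,w}$ is bounded by a computable function.*
2. *If $2w\le3n+2$, then no algorithm can distinguish the $w$-approximable targets $Q\to\mathbb R^w$ from those at distance at least $1$ from every network of width $w$. Moreover, $\mathcal D_{n,w}$ is bounded by no computable function.*

*Proof.* In the first case the algorithm is that of theorem 2. To bound $\mathcal D_{n,w}(k)$, list the approximable targets of size at most $k$. For each one, search through the networks of width $w$ with rational parameters until the error is below $1$. The error can be computed exactly, and the search ends because rational parameters are dense.

In the second case, assign to a grid system the target $f/\varepsilon$, with $\varepsilon$ from theorem 4. If the system is solvable, this target is $w$-approximable by theorem 3. Otherwise it is at distance at least $1$ from every network of width $w$, by theorem 4. Lemma 6 gives the first assertion.

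Suppose that $\mathcal D_{n,w}\le\beta$ for a computable function $\beta$, and let $k$ be the size of $f/\varepsilon$. By theorems 3 and 4, a solvable system would have a solution with entries bounded by $4^{w\beta(k)}$. A finite search would then decide solvability, contrary to lemma 6. ∎

**Remark 1.** One more unit removes the difficulty for these targets. In equation 5.7, all but $w-n+1$ outputs are affine. The construction of Hanin and Sellke (2017) keeps a copy of the input and uses one unit for each remaining output. It therefore reaches error below $1$ at width $w+1$, with depth polynomial in the Lipschitz constant of the target. So at every width in the second case, removing one unit per layer can raise the depth beyond any computable bound, although the target stays approximable.

**Remark 2.** The second case has a version for finite data. Cut $Q$ into cubes on which $f/\varepsilon$ varies by less than $1/4$, and label each centre by its value. A network of width $w$ that stays within $1/2$ of each label throughout its cube exists exactly when the grid system is solvable. This form of robust interpolation is thus undecidable.

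**Remark 3.** The threshold for decidability is the same for the leaky ReLU, softplus and ELU. Networks with these nondecreasing activations are limits of injective maps, which is all that is needed for necessity in theorem 2 and for solvability in theorem 4. Conversely, each of them approximates a ReLU by iteration or rescaling, without added width.

## 7 Discussion

The aim of constructing a deep-layer solution from a description of its target has a precise boundary. When the width is at least $3(n+1)/2$, all obstructions come from pairs of inputs, and they can be computed. Below that width, three parts of the data can obstruct one another. The resulting conditions are quadratic, and they can express any Diophantine problem.

Three matters are not settled here. The widths $n$, $n+1$ and $n+2$ are excluded, because section 3 uses three dimensions beyond those of the input. The undecidable targets have $w$ outputs, so the proof leaves open the case of hidden layers wider than both the input and the output. Finally, the depth bound at or above the threshold is only shown to be computable. The existence of a solution can be decided in polynomial time there, and it would be useful to know whether one of polynomial depth always exists.
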